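# Time-Memory Trade-Offs for Exact Hold-Out with Subset of Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** For sparse regularized least-squares (RLS) with $m$ training examples and $n$ basis vectors, the predictions for a hold-out set of size $h$ can be computed in $O(h^3+h^2n)$ time by an algorithm that stores an additional $m\times n$ table. We study how much of this memory can be saved. Our lower bounds concern exact answers to individual queries, computed from kernel values, labels and real-valued memory cells by semialgebraic operations. Within this model they are unconditional. Suppose that $h$ is constant and that a query evaluates the kernel only among the basis vectors and the hold-out examples. If $m\ge n^2$, and $s\le n$ numbers are stored with each example and $O(n^2)$ in common, the optimal number of reads per query is $n(n-s)\pm O(n)$ when the regularization parameter comes with the query. It is $\frac12(n-s)^2\pm O(n)$ when the parameter is fixed in advance and $h\ge2$. When the parameter comes with the query and $n=o(m)$, making $o(n^2)$ reads requires $(1-o(1))mn$ cells, however the memory is organized. Even if the whole kernel matrix can be read, making $O(n)$ reads then requires $\Omega(mn)$ cells.

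## 1 Introduction

The subject of this paper is the cost of hold-out estimates for regularized least-squares (RLS), also called kernel ridge regression. In sparse RLS, or the subset of regressors method, the predictor is spanned by $n$ of the $m$ training examples, called the basis vectors. Training takes $O(mn^2)$ time (see, e.g., [4]).

Cross-validation calls for many hold-out computations, usually with many values of the regularization parameter $\lambda$. The leave-one-out method of [3] spends $O(n^2)$ time per example. Pahikkala, Suominen, Boberg and Salakoski [1] showed that, after a single training run, any $h$ examples can be held out with any $\lambda$ in $O(h^3+h^2n)$ time. This was later improved to $O(\min(h^2n,hn^2))$ [2]. For small hold-out sets the cost thus drops from $n^2$ to $n$. The price is memory: the algorithm of [1] keeps a table of $n$ numbers for every training example, whereas $O(n^2)$ numbers in total suffice to answer the same queries slowly.

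Is this table necessary? Two lines of earlier work come close to the question. The first is machine unlearning. There, memory is divided into a central part and per-example tickets [5,6], and the state that ridge regression needs for deleting or adding examples has been bounded [7,8]. These results are about the information that must be retained. They cannot explain the table, which adds speed but no information.

The second line proves cell-probe lower bounds for products of a stored matrix with query vectors [9,10,11]. In that setting the query vectors are new to the data structure. In ours they are the training examples, which are all known during preprocessing, and the difficulty is to show that partial precomputation on them is of little use. We are not aware of an earlier time-memory lower bound for hold-out.

In this paper, we prove such bounds for exact, semialgebraic schemes with real-valued cells, as defined in Section 2. For constant $h$, the results are as follows. Unless stated otherwise, a query evaluates the kernel only among the basis vectors and the hold-out examples, as in [1].

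- With $s\le n$ cells per example, $O(n^2)$ shared cells and $m\ge n^2$, the optimal number of reads is $n(n-s)\pm O(n)$ if $\lambda$ comes with the query. It is $\frac12(n-s)^2\pm O(n)$ if $\lambda$ is fixed in advance and $h\ge2$. For $m\ge n^6$, access to the whole kernel matrix changes neither value.
- For arbitrarily organized memory and $n=o(m)$, making $o(n^2)$ reads requires $(1-o(1))mn$ cells if $\lambda$ comes with the query. It requires $(\frac12-o(1))mn$ cells if $\lambda$ is fixed and $h\ge2$.
- If $\lambda$ comes with the query and $n=o(m)$, then $\Omega(n)$ reads are always needed, and $O(n)$ reads require $\Omega(mn)$ cells even with access to the whole kernel matrix.

Hence, in this model, the leave-one-out algorithm of [1] is optimal in time and in memory simultaneously. We also show that two natural strengthenings of our bounds would imply circuit lower bounds for matrix multiplication.

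The proofs build on several known ideas. These are parameter counting in algebraic complexity [16], Valiant's dimension count for matrix rigidity [12], Abelson's use of mixed second derivatives [13], conditioning on a few variables to make others independent [14], and the random-order proof of Turán's theorem [15].

## 2 Sparse Regularized Least-Squares and Hold-Out Schemes

Let $K$ be the positive definite kernel matrix and $Y=(y_1,\dots,y_m)^{\mathrm T}$ the label vector. Let $B\subset F=\{1,\dots,m\}$ index the $n$ basis vectors. Subscripts select rows and columns. We write $K_B=K_{BF}$, and $k_i\in\mathbb R^n$ is the $i$th column of $K_B$. Sparse RLS has the coefficient vector

$$A=P^{-1}K_BY,\qquad P=K_B(K_B)^{\mathrm T}+\lambda K_{BB}.$$

In $O(mn^2)$ time one can find a matrix $Q$ and a diagonal matrix $\Lambda$ such that

$$Q^{\mathrm T}K_{BB}Q=I,\qquad Q^{\mathrm T}K_B(K_B)^{\mathrm T}Q=\Lambda,\qquad P^{-1}=Q(\Lambda+\lambda I)^{-1}Q^{\mathrm T}.\tag{1}$$

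For a hold-out set $H$ of size $h$, put $\overline H=F\setminus H$, $E=H\cap B$ and $L=B\setminus H$. As in [1], held-out basis vectors are removed from the basis, so the hold-out predictions are

$$\hat Y_H=K_{HL}(K_{L\overline H}K_{\overline HL}+\lambda K_{LL})^{-1}K_{L\overline H}Y_{\overline H}.\tag{2}$$

Let $e=Y_H-\hat Y_H$, and let $W$ be $(P_{LL})^{-1}$ padded with zeros to size $n\times n$. By the normal equations, the hold-out coefficient vector, padded in the same way, is $W(K_BY-K_{BH}e)$. Therefore

$$(I-K_{HB}WK_{BH})\,e=Y_H-K_{HB}WK_BY.\tag{3}$$

The matrix on the left is invertible, because $P_{LL}-K_{LH}K_{HL}$ is positive definite.

Proposition 1 of [1] computes (2) for any $\lambda$ in $O(h^2(h+n))$ time. It uses $\Lambda$, $K_BY$, $Q^{\mathrm T}K_BY$, $Q_E$, $K_{HE}$, $Y_H$ and the vectors $Q^{\mathrm T}k_i$, $i\in H$. The $m$ vectors $Q^{\mathrm T}k_i$ form the table in question. We now define the class of algorithms with which we compare it.

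**Definition 1.** Fix $m$, $B$ and $h$. A *hold-out scheme* computes from $(K,Y)$ the contents of $S$ *shared* cells and of $s$ *private* cells for each example. A cell holds one real number, which may depend on all the data.

Given a set $H$ of size $h$, the scheme adaptively reads at most $T$ numbers and returns $\hat Y_H$. Each number is a shared cell, a private cell of an example in $H$, a label or an entry of $K$. At most $\tau$ of them are *outside values*, that is, entries of vectors $k_l$ with $l\notin B\cup H$.

An *all-$\lambda$* scheme receives $\lambda>0$ together with $H$. In a *single-$\lambda$* scheme, $\lambda$ is fixed beforehand. The cell contents, the addresses read and the outputs must be semialgebraic functions of the numbers available when they are computed.

The total memory is $M=S+ms$, and storing $K$ and $Y$ is free. Any program with a bounded number of arithmetic operations, comparisons, square roots and eigendecompositions is semialgebraic. Some restriction of this kind is needed, since otherwise the digits of a whole table could be packed into one cell. Computation is not charged, so a lower bound on $T$ is also a lower bound on time. The algorithm of [1] is an all-$\lambda$ scheme with $s=n$, $S=O(n^2)$, $\tau=0$ and $T=O(hn)$.

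For the lower bounds, we require only that the scheme answers all queries correctly on some nonempty open subset of

$$\mathcal D=\{(K,Y): K\text{ is positive definite with unit diagonal}\}.$$

This covers every scheme that is correct for the Gaussian kernel $\exp(-(x-x')^2)$ on the real line. To see this, note that the subset of $\mathcal D$ on which a scheme is correct is semialgebraic. If it has no interior, a nonzero polynomial vanishes on it [17]. Fix $Y$ so that this polynomial is nonzero in $K$. Take the inputs $x_i=t\xi_i$, where the numbers $(\xi_i-\xi_j)^2$, $i<j$, are linearly independent over the rationals, as they are for generic $\xi$. Distinct monomials in $K$ then become functions $\exp(-ct^2)$ with distinct constants $c$. These functions are linearly independent, which is a contradiction.

## 3 Fast Computation of Hold-Out with Less Memory

We first give the algorithms that our lower bounds will match.

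**Proposition 1.** *For every $0\le s\le n$, there are the following schemes with $s$ private cells per example, $S=O(n^2)$, $\tau=0$ and initialization time $O(mn^2)$:*

*(a) an all-$\lambda$ scheme with $T\le n(n-s)+O(hn)$ and query time $O(hn(n-s)+h^2(h+n))$;*

*(b) a single-$\lambda$ scheme with $T\le\frac12(n-s)^2+O(hn)$ and query time $O(h(n-s)^2+h^2(h+n))$.*

*Proof.* For (a), store the first $s$ entries of each $Q^{\mathrm T}k_i$ privately. For $i\in H$, recompute the other entries from $k_i$ and the last $n-s$ columns of $Q$, and apply the algorithm of [1].

For (b), put $Z=P^{-1}$. The first $s$ steps of the Cholesky factorization give

$$Z=CC^{\mathrm T}+\begin{bmatrix}0&0\\0&\Sigma\end{bmatrix},$$

where $C$ is $n\times s$ and $\Sigma$ is symmetric of order $n-s$. Store $C^{\mathrm T}k_i$ privately, and store $Z$, $\Sigma$ and $A$ in shared cells. The matrix $\Gamma=K_{HB}ZK_{BH}$ is obtained from $K_{BH}$, the private cells and the $\binom{n-s+1}2$ distinct entries of $\Sigma$.

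The block inverse formula gives $W=Z-Z_{BE}(Z_{EE})^{-1}Z_{EB}$. Thus, with $N=Z_{EB}K_{BH}$,

$$K_{HB}WK_{BH}=\Gamma-N^{\mathrm T}(Z_{EE})^{-1}N,\qquad K_{HB}WK_BY=K_{HB}A-N^{\mathrm T}(Z_{EE})^{-1}A_E.$$

Forming these and solving (3) takes $O(hn)$ further reads and $O(h^2(h+n))$ time. □

## 4 Lower Bounds for Hold-Out with Sparse RLS

Throughout this section we assume $n\ge2$ and write

$$r=m-n-h,\qquad S_0=S+hs+n^2+n.$$

We also assume $r\ge n$. We begin with the preparations common to both lower bounds.

**The hard queries.** Choose disjoint sets $D,R\subset F\setminus B$ with $|R|=r$. The size of $D$ is $h-1$ for an all-$\lambda$ scheme and $h-2$ for a single-$\lambda$ scheme. We use only the queries $H=D\cup H'$, where $H'\subset R$ has one or two elements, respectively. Put

$$G=\sum_{l\notin D}k_lk_l^{\mathrm T},\qquad b=\sum_{l\notin D}y_lk_l.$$

Until the end of the proof of Proposition 3, the matrices $P=G+\lambda K_{BB}$, $Q$ and $\Lambda$ refer to the training set without $D$. Applying (3) to that training set gives

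$$e_i-\sum_{j\in H'}(k_i^{\mathrm T}P^{-1}k_j)\,e_j=y_i-k_i^{\mathrm T}P^{-1}b\qquad(i\in H').\tag{4}$$

A semialgebraic function is smooth on a dense open set, and one with finitely many values is locally constant on such a set [17]. Hence there is an open box in $\mathcal D$ on which the scheme is correct, the cells are smooth, the labels are nonzero, and the addresses read depend only on $H$. For an all-$\lambda$ scheme, this holds for all $\lambda$ in some open interval.

We freeze all coordinates of the box except the off-diagonal entries of $K_{BB}$ and the vectors $k_i$, $i\in R$. Let $\Omega$ be the resulting open set. We will shrink it finitely many times to nonempty open subsets.

Let $a_i$ denote the private cells of example $i$. Let $\Phi$ list the shared cells, the private cells of $D$, the off-diagonal entries of $K_{BB}$, and the entries of $G$ and $b$, with symmetric entries counted once. It has at most $S_0$ members.

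**Ranks.** For a list $f$ of smooth functions on $\Omega$, let $\rho(f)$ be the rank of its Jacobian. Only finitely many lists occur, so we may assume that all ranks are constant. Put

$$\rho(f\mid g)=\rho(f,g)-\rho(g)=\dim df(\ker dg).$$

This number lies between zero and the length of $f$, and it does not increase when $g$ is extended. It satisfies the chain rule $\rho(f,f'\mid g)=\rho(f\mid g)+\rho(f'\mid f,g)$. We also use the following consequence of the constant rank theorem. If the value of a smooth map $p$ determines that of a smooth map $f$, then $f=g\circ p$ for a smooth $g$ after shrinking $\Omega$.

We may assume that $U=K_{RB}$ has rank $n$. Then $U\mapsto U^{\mathrm T}U$ is a submersion into the symmetric matrices. Since $G-U^{\mathrm T}U$ does not depend on $U$,

$$\rho(K_{BB},G)=n^2,\qquad\rho(P^{-1})=\tbinom{n+1}2.\tag{5}$$

The next lemma is a differential form of the dimension count in [12].

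**Lemma 1.** *Let $X:\Omega\to\mathbb R^{n\times n}$ and $p:\Omega\to\mathbb R^t$ be smooth. Let*

$$\Delta=\begin{bmatrix}X&0\\0&0\end{bmatrix}-N(p),$$

*where $N$ is a smooth matrix-valued function and the zero blocks may be empty. Suppose that, at every point, the projections of the left and right null spaces of $\Delta$ to the first $n$ coordinates have dimensions at least $\alpha$ and $\beta$, respectively. Then*

$$t\ge\rho(X)-n^2+\alpha\beta.$$

*If $X$ is symmetric and $\rho(X)=\binom{n+1}2$, then $t\ge\alpha\beta-\binom\alpha2$.*

*Proof.* Take a point at which the rank of $\Delta$ is largest. The rank is constant nearby, so each right null vector $\eta$ extends to a smooth field of null vectors. Differentiating $\Delta\eta=0$ and multiplying by a left null vector $\xi$ gives $\xi^{\mathrm T}\dot\Delta\eta=0$ in every direction.

In the directions of $\ker dp$, the derivative $\dot\Delta$ is $\dot X$ padded with zeros. Hence $dX(\ker dp)$ is orthogonal to $\mathcal A\otimes\mathcal B$, where $\mathcal A,\mathcal B\subseteq\mathbb R^n$ are subspaces of dimensions $\alpha$ and $\beta$. As $dX(\ker dp)$ has dimension at least $\rho(X)-t$, the first claim follows.

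If $X$ is symmetric, $dX(\ker dp)$ is also orthogonal to the symmetric parts of the matrices in $\mathcal A\otimes\mathcal B$. A matrix in $\mathcal A\otimes\mathcal B$ with zero symmetric part is skew-symmetric and has its columns in $\mathcal A$. Such matrices form a space of dimension at most $\binom\alpha2$. The symmetric parts therefore span at least $\alpha\beta-\binom\alpha2$ dimensions, which gives the second claim. □

We first treat schemes that, like the one in [1], support the selection of $\lambda$.

**Proposition 2.** *Consider an all-$\lambda$ scheme with $h\ge1$, and put $\gamma=S_0/r$ and $\delta=\gamma+\sqrt{2\tau\gamma}$. If $s+\delta\le n$, then*

$$T\ge(n-\delta)(n-s-\delta)-5n.$$

*Moreover, $T\ge(n-3)/2$ whatever the amount of memory.*

*Proof.* We show that a query determines $Q^{\mathrm T}k_i$, find an example about which the shared memory says little, and then apply Lemma 1.

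*Step 1: a query determines $Q^{\mathrm T}k_i$.* By (5), the pair $(K_{BB},G)$ ranges over an open set of pairs of symmetric matrices, the first having unit diagonal. We may thus assume that the diagonal entries $\Lambda_\nu$ of $\Lambda$ are distinct, and that $Q$ and $\Lambda$ are smooth functions of this pair. Conversely, $Q$ and $\Lambda$ determine the pair smoothly by (1). So (5) gives

$$\rho(Q)\ge n^2-n.\tag{6}$$

We may also assume that all entries of $c=Q^{\mathrm T}b$ and of $u_i=Q^{\mathrm T}k_i$, $i\in R$, are nonzero. Indeed, replace $U$ by $OU$ with $O\in SO(r)$. This leaves $G$ and $Q$ unchanged. Each of these entries becomes a constant plus $v^{\mathrm T}OUQ_{B\nu}$, where $v$ is a coordinate vector or $Y_R$. Both $v$ and $UQ_{B\nu}$ are nonzero, so the entry is a nonconstant analytic function on the connected group $SO(r)$. Hence all entries are nonzero for some $O$ arbitrarily close to the identity.

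For $H=D\cup\{i\}$, equations (1) and (4) give

$$e_i(\lambda)=\frac{y_i-\sum_\nu u_{i\nu}c_\nu/(\Lambda_\nu+\lambda)}{1-\sum_\nu u_{i\nu}^2/(\Lambda_\nu+\lambda)}.$$

The numbers read by the query determine $e_i(\lambda)$ on an interval, and hence as a rational function. Its value at $\lambda=-\Lambda_\nu$ is $c_\nu/u_{i\nu}$. Thus the numbers read, together with $\Lambda$ and $c$, determine $Q^{\mathrm T}k_i$.

*Step 2: choosing the example.* Let $w_i$ list the entries of the vectors $k_l$, $l\in R\setminus\{i\}$, that the query $D\cup\{i\}$ reads. There are at most $\tau$ of them. Put

$$d_i=\rho(k_i\mid\Phi,w_i),\qquad\kappa=n-\max_{i\in R}d_i.$$

We claim that $\kappa\le\delta$.

Give each $i\in R$ an independent uniform number $\theta_i\in[0,1]$. Let $k_{>i}$ list the vectors $k_l$ with $\theta_l>\theta_i$. Let $f_i$ be the number of members of $w_i$ that belong to examples $l$ with $\theta_l<\theta_i$. By the chain rule,

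$$\rho(k_i\mid\Phi,k_{>i})\le\rho(k_i\mid\Phi,k_{>i},w_i)+\rho(w_i\mid\Phi,k_{>i})\le n-\kappa+f_i,$$

$$\sum_{i\in R}\rho(k_i\mid\Phi,k_{>i})=\rho(U\mid\Phi)\ge rn-S_0.$$

Each term of the sum is also at most $n$, so $S_0\ge\sum_i\max(\kappa-f_i,0)$. Given $\theta_i$, the expectation of $f_i$ is at most $\tau\theta_i$. Jensen's inequality now yields

$$\gamma\ge\int_0^1\max(\kappa-\tau\theta,0)\,d\theta.$$

If $0<\kappa\le\tau$, the integral is $\kappa^2/(2\tau)$, and $\kappa\le\sqrt{2\tau\gamma}$. If $\kappa>\tau$, it is $\kappa-\tau/2$. Then $\tau/2<\gamma$, and $\kappa\le\gamma+\tau/2\le\delta$. This proves the claim.

*Step 3: counting parameters.* Fix $i$ with $d=d_i\ge n-\delta\ge s$. Let $z$ list $\Lambda$, $c$ and all nonconstant numbers read by the query other than the entries of $k_i$ and $a_i$. Every member of $z$ is a smooth function of $(\Phi,w_i)$. By Step 1,

$$Q^{\mathrm T}k_i=g(k_i,a_i,z)$$

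for a smooth $g$. The list $p=(k_i,a_i,z)$ has at most $T+3n+s\le T+4n$ members.

Differentiate this identity in a direction belonging to $\ker d(\Phi,w_i)$. In such a direction, $\dot Q=0$ and $\dot z=0$. Therefore the $n\times(n+s)$ matrix

$$\Delta=[\,Q^{\mathrm T}\ \ 0\,]-[\,\partial_kg\ \ \partial_ag\,]$$

annihilates $(\dot k_i,\dot a_i)$, and the vectors $\dot k_i$ so obtained span $d$ dimensions. It follows that $\Delta$ has rank at most $n+s-d$, so its left null space has dimension at least $d-s$. Lemma 1 and (6) give $T+4n\ge d(d-s)-n$. The first claim follows because $d\ge n-\delta$.

For the second claim, put $\Phi'=(K_{BB},G,b)$. By Step 1, the numbers read and $\Phi'$ determine $k_i$, so $T\ge\rho(k_i\mid\Phi')$ for every $i\in R$. The sum of these $r$ ranks is at least

$$\rho(U\mid\Phi')\ge rn+\tbinom n2-(n^2+n)=rn-n(n+3)/2.$$

Since $r\ge n$, one of them is at least $(n-3)/2$. □

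If $\lambda$ is fixed, the $m$ leave-one-out predictions can simply be tabulated. For hold-out sets of size two, however, the need for a large table returns. A query now reveals only a scalar $k_i^{\mathrm T}P^{-1}k_j$, and we must use second derivatives.

**Proposition 3.** *Consider a single-$\lambda$ scheme with $h\ge2$. Put $q=r$ if $\tau=0$ and $q=\frac14\sqrt{r/\tau}$ otherwise, and let $\delta=\lfloor(S_0+n^2)/q\rfloor$. If $s+2\delta+2<n$, then*

$$T\ge\tfrac12(n-s-2\delta-2)^2-4n.$$

*Proof.* We first remove the outside values from consideration. We then find two examples that vary independently while the shared memory stays constant, and differentiate once with respect to each. Write $\sigma=s+2$ and $\alpha=n-\sigma-2\delta\ge1$.

*Step 1: a reduction.* There is a set $R'\subseteq R$ with $|R'|\ge q$ such that, for distinct $i,j\in R'$, the query $D\cup\{i,j\}$ reads no entry of any $k_l$ with $l\in R'\setminus\{i,j\}$. If $\tau=0$, take $R'=R$. If $\tau>r$, take a singleton.

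Otherwise, take a random subset of $R$ of size $q'=\lfloor\sqrt{r/\tau}\rfloor$. There are at most $\binom r2\tau$ offending triples $(\{i,j\},l)$. The expected number inside the subset is at most $\binom r2\tau(q'/r)^3\le q'/2$. For some subset, deleting one element of each such triple leaves at least $q'/2\ge q$ examples.

Let $\Psi$ consist of $\Phi$ and the vectors $k_l$, $l\in R\setminus R'$. Then

$$\rho(K_{R'B}\mid\Psi)\ge|R'|n-S_0.\tag{7}$$

For $i\in R'$, put

$$x_i=(k_i,\ a_i,\ k_i^{\mathrm T}P^{-1}k_i,\ k_i^{\mathrm T}P^{-1}b)\in\mathbb R^{n+\sigma}.$$

The residual $e_j$ of a query is an affine function of $k_j$ with constant term $y_j\ne0$. We may therefore assume that it never vanishes on $\Omega$. Then (4) can be solved for $k_i^{\mathrm T}P^{-1}k_j$. Thus, for distinct $i,j\in R'$,

$$k_i^{\mathrm T}P^{-1}k_j=g(x_i,x_j,z),\tag{8}$$

where $z$ is a list of at most $T$ members of $\Psi$ and $g$ is smooth. Both $z$ and $g$ may depend on the pair.

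*Step 2: an independent pair.* For $V\subseteq R'$, let $\Psi_V$ consist of $\Psi$ and the lists $x_l$, $l\in V$. Call an index $i\in R'\setminus V$ *loose* if $\rho(k_i\mid\Psi_V)\ge n-\delta$. We claim that, for some $V$, there are distinct loose indices $i,j$ with

$$\rho(x_i,x_j\mid\Psi_V)=\rho(x_i\mid\Psi_V)+\rho(x_j\mid\Psi_V).\tag{9}$$

Suppose not. Start with $V=\emptyset$, and move a loose index into $V$ as long as one exists. An index that has ceased to be loose never becomes loose again. Since (9) fails, each move lowers $\rho(x_l\mid\Psi_V)$ by at least one for every other loose $l$. For a loose $l$, this rank lies between $n-\delta$ and $n+\sigma$. The process therefore stops with $|V|\le\sigma+\delta+1\le n$.

At that point no index is loose, and the chain rule gives

$$\rho(K_{R'B}\mid\Psi)\le|V|(n+\sigma)+(|R'|-|V|)(n-\delta-1)\le|R'|(n-\delta-1)+n^2.$$

Together with (7), this gives $q(\delta+1)\le S_0+n^2$, contrary to the definition of $\delta$. The claim follows.

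*Step 3: mixed derivatives.* Fix $V$, $i$ and $j$ as in the claim. Take any point of $\Omega$, and let $\mathcal N$ be the level set of $\Psi_V$ through it. By the constant rank theorem, $\mathcal N$ is a manifold. Near the chosen point, $x_i$ and $x_j$ map it submersively onto submanifolds $\mathcal N_i,\mathcal N_j\subseteq\mathbb R^{n+\sigma}$.

By (9), the map $(x_i,x_j)$ is a submersion from this part of $\mathcal N$ into $\mathcal N_i\times\mathcal N_j$, so its image contains a product neighborhood. Since $P$ and $z$ are constant on $\mathcal N$, identity (8) holds on this whole neighborhood with $P$ and $z$ fixed.

Differentiating (8) along a curve in $\mathcal N_i$ and then along a curve in $\mathcal N_j$ gives $\xi^{\mathrm T}\Delta\eta=0$ for all tangent vectors $\xi$ of $\mathcal N_i$ and $\eta$ of $\mathcal N_j$, where

$$\Delta=\begin{bmatrix}P^{-1}&0\\0&0\end{bmatrix}-\frac{\partial^2g}{\partial x_i\,\partial x_j}(x_i,x_j,z).$$

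As $i$ and $j$ are loose, the two tangent spaces contain subspaces $\mathcal X_i$ and $\mathcal X_j$ of dimension $n-\delta$ that project injectively to the first $n$ coordinates. The matrix $\Delta^{\mathrm T}$ maps $\mathcal X_i$ into the orthogonal complement of $\mathcal X_j$, which has dimension $\sigma+\delta$. Hence $\mathcal X_i$ contains an $\alpha$-dimensional space of left null vectors of $\Delta$. In the same way, $\mathcal X_j$ contains an $\alpha$-dimensional space of right null vectors.

The list $p=(x_i,x_j,z)$ has at most $T+4n$ members. By (5) and the second part of Lemma 1,

$$T+4n\ge\alpha^2-\tbinom\alpha2\ge\tfrac12\alpha^2.\qquad\square$$

For the memory layout of [1], the upper and lower bounds agree in their leading constants.

**Corollary 1.** *Let $h$ be constant and $0\le s\le n$. Allow $cn^2$ shared cells, where $c$ is any constant large enough for Proposition 1. Suppose either that $m\ge n^2$ and outside values may not be read, or that $m\ge n^6$ and they may. Then the least possible $T$ is*

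$$n(n-s)\pm O(n)\quad\text{for all-}\lambda\text{ schemes},$$

$$\tfrac12(n-s)^2\pm O(n)\quad\text{for single-}\lambda\text{ schemes with }h\ge2.$$

*Proof.* Proposition 1 gives the upper bounds. For the lower bounds we may assume $\tau\le T\le n^2$. Then $\delta=O(1)$ in both Propositions 2 and 3. If their conditions on $s$ fail, then $n-s=O(1)$ and there is nothing to prove. □

Since every cell can be regarded as shared, we also obtain bounds for arbitrary layouts.

**Corollary 2.** *Let $n\to\infty$, $n+h=o(m)$ and $T=o(n^2)$.*

*(a) An all-$\lambda$ scheme with $\tau=0$ has $M\ge(1-o(1))mn$.*

*(b) Every all-$\lambda$ scheme has $(M+n^2)T=\Omega(mn^2)$. In particular, $T=O(n)$ implies $M=\Omega(mn)$.*

*(c) A single-$\lambda$ scheme with $h\ge2$ and $\tau=0$ has $ms+2S\ge(1-o(1))mn$.*

*Proof.* For (a) and (b), apply Proposition 2 with $s=0$ and $S=M$. It gives

$$\gamma+\sqrt{2\tau\gamma}\ge n-\sqrt{T+5n}=(1-o(1))n.$$

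For $\tau=0$ this is (a). In general, $\tau\le T$ and $T\ge(n-3)/2$ imply $\gamma=\Omega(n^2/T)$, which is (b).

For (c), we may assume $s\le n$. Proposition 3 gives $s+2\delta\ge(1-o(1))n$, and $\delta\le S/r+o(n)$. □

The algorithm of [1] runs in $o(n^2)$ time when $h=o(\sqrt n)$, and it has $\tau=0$ and $M=mn+O(n^2)$. For these $h$ and $n=o(m)$, part (a) shows that no all-$\lambda$ scheme with $\tau=0$ can match its speed while saving a fixed fraction of its memory.

One may ask whether the conclusion of (a) holds without the condition $\tau=0$, and whether the factor $2$ in (c) can be lowered. Either improvement would rule out linear-size, logarithmic-depth circuits for matrix multiplication, which to our knowledge is an open problem.

**Proposition 4.** *Suppose that $n\times n$ matrices can be multiplied by arithmetic circuits of fan-in two, size $O(n^2)$ and depth $O(\log n)$. Let $h$ and $\varepsilon>0$ be constant, $n\to\infty$ and $n=o(m)$. Then $T=O(n^{1+\varepsilon})$ is attained by an all-$\lambda$ scheme with $M=o(mn)$, and by a single-$\lambda$ scheme with $\tau=0$ and $M=(\frac12+o(1))mn$.*

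*Proof.* By Valiant's depth reduction [12], one can cut $O(n^2/\log\log n)$ wires of such a circuit so that each output depends on at most $n^\varepsilon$ inputs and cut wires. Given an $n\times n$ matrix $X$ and vectors $v_1,\dots,v_m$, divide the vectors into groups of $n$. Store $X$ and, for each group, the values on the cut wires in its product with $X$. This takes $o(mn)$ cells. Each $Xv_i$ is then obtained with $O(n^{1+\varepsilon})$ reads of these cells and of entries of the vectors. Taking $X=Q^{\mathrm T}$ and $v_i=k_i$ gives the first scheme.

For the second scheme, let $\mu$ be a median eigenvalue of $Z=P^{-1}$, and put $Z'=Z-\mu I$. Pair eigenvectors of $Z'$ having nonnegative eigenvalues with eigenvectors having nonpositive ones. Each resulting plane contains a nonzero vector $v$ with $v^{\mathrm T}Z'v=0$. These vectors span a space of dimension $\lfloor n/2\rfloor$ on which the bilinear form $Z'$ vanishes.

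Let $\Pi$ be the projection onto this space along a complementary coordinate subspace. Store the $\lceil n/2\rceil$ possibly nonzero entries of each $v_i=k_i-\Pi k_i$ in shared cells. Since $\Pi^{\mathrm T}Z'\Pi=0$,

$$k_i^{\mathrm T}Zk_j=\mu k_i^{\mathrm T}k_j+k_i^{\mathrm T}(\Pi^{\mathrm T}Z'v_j)+k_j^{\mathrm T}(\Pi^{\mathrm T}Z'v_i)+v_i^{\mathrm T}(Z'v_j).$$

The first paragraph, applied to $X=Z'$ and $X=\Pi^{\mathrm T}Z'$, supplies the vectors in parentheses without reading outside values. This gives $\Gamma$, and we finish as in Proposition 1(b). □

## 5 Conclusion

The fast hold-out algorithm of [1] gains its speed from a table of $mn$ numbers. We showed that exact semialgebraic schemes cannot avoid a table of this order if they are to answer leave-one-out queries for all regularization parameters with $O(n)$ reads and $n=o(m)$. For memory stored example by example, constant $h$ and $m$ as in Corollary 1, we determined the whole trade-off up to an additive $O(n)$. It is $n(n-s)$ reads when the parameter comes with the query, and $\frac12(n-s)^2$ reads when the parameter is fixed and $h\ge2$.

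The bounds apply to individual queries. They say nothing about approximate answers, or about batches of queries that share their reads. We also leave open whether a single-$\lambda$ scheme with $h=2$, arbitrarily organized memory and access to the whole kernel matrix needs $\Omega(mn)$ cells to achieve $O(n)$ reads.
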